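\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathrm{op}}

\begin{document}

\title{\bf Distance covariance tests for the conditional variance in growing dimension: the $n^{2/3}$ threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hu, Li and Tan (2022) test a parametric variance function through the distance covariance between the covariates and the standardized residuals, with critical values from a residual bootstrap. Their theory keeps the dimension fixed. We derive the asymptotic behaviour of the same statistic when the dimension of the covariates is unrestricted. For a nonlinear mean with a fixed number of parameters, the error density need not be smooth. For a linear or series mean and a smooth error density, the number of regressors may diverge, and we obtain the null distribution, the local power and the validity of the bootstrap. With $p$ standard normal regressors, the test has the correct asymptotic level whenever $p=o(n^{2/3})$. This range is sharp. When $p^{3/2}/n$ has a positive limit, we compute the limiting level for a constant variance and show that it exceeds the nominal level for logistic errors.
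\end{abstract}

\section{Introduction}
Weighted estimators and prediction intervals in regression rest on a model for the conditional variance, and that model has to be checked. Consider
\begin{equation}\label{model}
Y=m(X)+\sigma(X)\eps,
\end{equation}
where $X\in\mathbb R^p$, and $\eps$ is independent of $X$ with mean zero and variance one. The question is whether $\sigma^2(\cdot)$ lies in a given parametric family.

Tests for a constant variance go back to Breusch and Pagan (1979) and White (1980). General families were treated by Wang and Zhou (2007), Dette, Neumeyer and Van Keilegom (2007), and Koul and Song (2010). Another line of work measures the dependence between residuals and covariates, by a kernel criterion (Sen and Sen, 2014) or by the distance covariance of Sz\'ekely, Rizzo and Bakirov (2007); see Xu and He (2021) and Xu and Cao (2021). Hu, Li and Tan (2022), hereafter HLT, carried this approach over to parametric variance functions. They argue that their test is little affected by the dimension, but their theorems concern a fixed $p$.

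For a diverging number of parameters, the closest result that we know is due to Tan, Guo and Zhu (2022). They test a variance function with a weighted residual process, allowing $o(n^{1/3}/\log^{4/3}n)$ parameters. Hu, Li and Xia (2026) test the mean with $o\{(n/\log n)^{1/3}\}$ parameters. The exponent $1/3$ also appears in the residual process theory of Chen and Lockhart (2001). Lee and Zhang (2026) allow $o(n^{1/2})$ series terms in a test of mean independence whose statistic is quadratic in the residuals. For the special null of constant variance, Li and Yao (2019) allow $p$ proportional to $n$ under Gaussian assumptions.

In this paper we determine how far the HLT test extends, with neither its statistic nor its bootstrap modified. Theorem~\ref{t1} removes the fixed dimension and the smoothness of the error density from their null and local limit theorems for nonlinear regression. It also corrects the limits given there. Theorems~\ref{t2} and~\ref{t3} allow a diverging number of regressors. Theorem~\ref{t4} shows that in the Gaussian design used in the simulations of HLT, the test is valid for $p=o(n^{2/3})$ and can fail for $p$ of order $n^{2/3}$. Thus we double the exponent of Tan, Guo and Zhu (2022) for the number of mean parameters. Unlike them, we keep the number of variance parameters fixed, and we let the number of mean parameters diverge only when they enter linearly.

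The threshold has a simple cause. Fitting the mean shifts the normalized statistic by about $\sqrt p$ times a functional of the error law. The bootstrap evaluates this functional at the law of the residuals, which is biased towards the normal by an amount of order $p/n$. That bias was found by Mammen (1996); see also El Karoui and Purdom (2018). The resulting error has order $p^{3/2}/n$.

Section 2 describes the statistic. Section 3 gives its asymptotic properties, and Section 4 treats the bootstrap and the threshold. Section 5 is a short discussion. The proofs are in the Appendix.

\section{Test statistic construction}
We observe $(X_j,Y_j)$, $j\le n$, from (\ref{model}) and test
\[
H_0:\ \sigma^2(X)=\sigma^2(X,\theta_0)\quad\text{for some }\theta_0\in\Theta\subset\mathbb R^d .
\]
The errors are i.i.d.\ with a fixed law $F$, density $f$ and characteristic function $\varphi$. Put $D_F=E|\eps_1-\eps_2|$. The number $d$ is fixed, while $p$, the covariates, $m$ and $\sigma$ may change with $n$. The letters $c$ and $C$ denote positive constants that do not depend on $n$.

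We condition on the covariates. Our theorems hold along every sequence of designs that satisfies their assumptions. They therefore apply to random covariates whenever those assumptions hold with $O_p$ and $o_p$ in place of $O$ and $o$.

Write $\sigma_j=\sigma(X_j)$ and $V_j(\theta)=\sigma^2(X_j,\theta)$. Given a fit $\hat m$ of the mean, set
\begin{equation}\label{est}
R_j=Y_j-\hat m(X_j),\qquad
\hat\theta\in\arg\min_{\theta\in\Theta}\sum_j\{R_j^2-V_j(\theta)\}^2,\qquad
\hat\eta_j=R_j/V_j(\hat\theta)^{1/2}.
\end{equation}
For a symmetric matrix $M$ with zero diagonal and row sums $\varrho_j$, the centring of Sz\'ekely and Rizzo (2014) is
\[
(\mathcal UM)_{jk}=M_{jk}-\frac{\varrho_j+\varrho_k}{n-2}+\frac{\sum_l\varrho_l}{(n-1)(n-2)}\quad(j\ne k),\qquad(\mathcal UM)_{jj}=0.
\]
Let $A=\mathcal U(\|X_j-X_k\|)_{j,k}$. Its rows sum to zero, so the HLT statistic equals
\[
\hat U_n=\frac1{n(n-3)}\sum_{j\ne k}A_{jk}|\hat\eta_j-\hat\eta_k|.
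\]
We rescale it by a factor that depends on the covariates only. With $\|\cdot\|_F$ the Frobenius norm, put
\[
a=-\frac{A}{\|A\|_F},\qquad \rho=\|a\|_\op\le1,\qquad S(y)=-\sum_{j,k}a_{jk}|y_j-y_k|,\qquad T_n=S(\hat\eta)=\frac{n(n-3)}{\|A\|_F}\hat U_n .
\]

We use the Fourier form of Sz\'ekely, Rizzo and Bakirov (2007), as Davis et al.\ (2018) did for time series residuals. Let $\cH$ be the real Hilbert space of functions with $g(-t)=\overline{g(t)}$ and $\|g\|^2=\int|g(t)|^2(\pi t^2)^{-1}dt<\infty$. For $x,y\in\cH^n$ write
\[
\|x\|^2=\sum_j\|x_j\|^2,\qquad[x,y]=\sum_{j,k}a_{jk}\langle x_j,y_k\rangle,\qquad Q(x)=[x,x].
\]
Since $\|e^{\ii ty}-e^{\ii ty'}\|^2=2|y-y'|$, we have $S(y)=Q\{(e^{\ii ty_j}-\varphi)_j\}$. Define
\[
\xi_j=e^{\ii t\eps_j}-\varphi(t),\qquad\kappa_j=\eps_j^2-1,\qquad g_0=\ii t\varphi(t),\qquad g_1=t\varphi'(t).
\]
Then $\|g_0\|^2=2\int f^2$ and $\|g_1\|^2=2\int x^2f^2$. For $v\in\mathbb R^n$ and $g\in\cH$, we write $vg$ for $(v_jg)_j$.

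\medskip\noindent{\bf Assumption 1.} $A\neq0$ and $\max_j\sum_ka_{jk}^2\le C/n$.

\medskip This condition does not restrict $p$, as the next result shows.

\begin{proposition}\label{p1}
Assumption 1 holds with probability tending to one if the $X_j$ are i.i.d.\ from a fixed nondegenerate law with finite second moment, or from $N(0,I_p)$ with $p\to\infty$ at any rate. In the latter case, suppose that $p=o(n)$ and let $H$ be the hat matrix of the linear regression on $X$. Then
\begin{gather*}
\rho=O_p(p^{-1/2}),\qquad\|a-p^{-1/2}H\|_F=o_p(1),\\
\max_jH_{jj}=O_p\Big(\frac{p+\log n}n\Big),\qquad\max_{j\ne k}H_{jk}^2=O_p\Big(\frac{(p+\log n)\log n}{n^2}\Big).
\end{gather*}
\end{proposition}

\section{Main results}
\subsection{Asymptotic properties in nonlinear regressions}
Let $m(x)=m(x,\beta_0)$ and $\hat m(x)=m(x,\hat\beta)$, where $\beta$ has fixed dimension. Dots denote derivatives with respect to parameters. For $\psi=(\beta,\theta)$ put
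\[
\Upsilon_j(\psi)=\Big(\frac{\sigma(X_j,\theta_0)}{\sigma(X_j,\theta)},\ \frac{m(X_j,\beta_0)-m(X_j,\beta)}{\sigma(X_j,\theta)}\Big).
\]

\noindent{\bf Assumption 2.}

(a) $f$ is bounded and $E\eps^4<\infty$.

(b) $(\hat\beta,\hat\theta)=\psi_0+O_p(n^{-1/2})$, where $\psi_0=(\beta_0,\theta_0)$.

(c) The $\Upsilon_j$ are twice continuously differentiable, $n^{-1}\sum_j\{\|\dot\Upsilon_j(\psi_0)\|^4+\|\ddot\Upsilon_j(\psi_0)\|^2\}\le C$, and for each $M$,
\[
n^{-1}\sum_j\sup_{\|\psi-\psi_0\|\le M/\sqrt n}\|\ddot\Upsilon_j(\psi)-\ddot\Upsilon_j(\psi_0)\|\to0 .
\]

Assumptions 2--4 of HLT imply (a), and they imply (c) by the law of large numbers. HLT also require $f$ to have a H\"older continuous derivative, which is not needed here.

\begin{theorem}\label{t1}
Suppose that Assumptions 1 and 2 hold, and that $\sigma_j=\sigma(X_j,\theta_0)(1+\delta_j)$ with $\|\delta\|\le C$ and $\max_j|\delta_j|\to0$. The null hypothesis corresponds to $\delta=0$.

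(1) For any sequence of dimensions $p$, we have $T_n=Q(L)+o_p(1)$, where
\[
L_j=\xi_j-\frac{\dot m(X_j,\beta_0)^\top(\hat\beta-\beta_0)}{\sigma(X_j,\theta_0)}\,g_0
+\Big\{\delta_j-\frac{\dot\sigma(X_j,\theta_0)^\top(\hat\theta-\theta_0)}{\sigma(X_j,\theta_0)}\Big\}g_1 .
\]

(2) Suppose in addition that the parametric families are fixed and that the $X_j$ are i.i.d.\ from a fixed nondegenerate law with finite second moment. Let $\sigma^2(x)=\sigma^2(x,\theta_0)+s(x)/\sqrt n$, with $s(X)/\sigma^2(X,\theta_0)$ square integrable. Let $\phi$ be a map into a Hilbert space with $\|\phi(x)-\phi(x')\|^2=2\|x-x'\|$ and $E\phi(X)=0$ (Lyons, 2013). Then
\begin{equation}\label{fixed}
n\hat U_n=\|\mathbb G_n\|^2-D_F\,E\|X_1-X_2\|+o_p(1),
\end{equation}
where, with $\sigma$, $\dot\sigma$ and $\dot m$ evaluated at $(X,\psi_0)$,
\begin{align*}
\mathbb G_n={}&\frac1{\sqrt n}\sum_j\phi(X_j)\otimes\xi_j
-E\Big[\phi\frac{\dot m^\top}\sigma\Big]\sqrt n(\hat\beta-\beta_0)\otimes g_0\\
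&+\Big\{E\Big[\phi\frac s{2\sigma^2}\Big]-E\Big[\phi\frac{\dot\sigma^\top}\sigma\Big]\sqrt n(\hat\theta-\theta_0)\Big\}\otimes g_1 .
\end{align*}
\end{theorem}

For asymptotically linear estimators, $\mathbb G_n$ has a Gaussian limit, so (\ref{fixed}) gives the limit law in the setting of Theorems 3.1 and 3.2(1) of HLT. The term that is quadratic in $\hat\beta-\beta_0$ agrees with theirs. In the term that is quadratic in $\hat\theta-\theta_0$, their matrix $M_2$ should have the coefficient $-\int x^2f^2$ rather than $2E[\eps F(\eps)]$. Their local limit also depends on $s$ only through the shift of $\hat\theta$, so it omits the drift $E[\phi s/(2\sigma^2)]\otimes g_1$.

\subsection{Asymptotic properties in regressions with many regressors}
Now let the fitted values be $HY$, where $H$ is the orthogonal projection onto the span of $q$ functions of the covariates. This covers linear regression and series estimation. Put $h=\max_jH_{jj}$ and $\mathbf m=(m(X_j))_j$. Let $\tilde\theta$ minimize $\sum_j\{\sigma_j^2-V_j(\theta)\}^2$ over $\Theta$, and measure the departure from $H_0$ by
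\[
\delta_j=\sigma_j/V_j(\tilde\theta)^{1/2}-1,\qquad\delta_\infty=\max_j|\delta_j|.
\]

\noindent{\bf Assumption 3.} $f$ is a Schwartz function.

\medskip\noindent{\bf Assumption 4.} $\Theta$ is a fixed compact convex set, and $\tilde\theta$ is at distance at least $c$ from its boundary. On $\Theta$, $V_j\ge c$, the derivatives of $V_j$ of orders $0$ to $3$ are bounded by $C$, and $n^{-1}\sum_j\{V_j(\theta)-V_j(\theta')\}^2\ge c\|\theta-\theta'\|^2$.

\medskip\noindent{\bf Assumption 5.} (a) $nh^2(\rho+h)\to0$. (b) $n\max_{j\ne k}H_{jk}^2\to0$. (c) $\|(I-H)\mathbf m\|\to0$.

\medskip\noindent{\bf Assumption 6.} $n\rho\delta_\infty^2\le C$ and $n\delta_\infty^2(h+\delta_\infty^2)\to0$.

\medskip
Assumption 3 covers normal and logistic errors and finite normal mixtures. Since $|H_{jk}|\le h$, Assumptions 5(a) and 5(b) hold whenever $nh^2\to0$. For $h=O(q/n)$ this allows $q=o(n^{1/2})$ in any dimension, and a small $\rho$ allows more. Assumption 5(c) is trivial in a linear model and is an undersmoothing condition for a series fit. Assumption 6 holds under $H_0$ and, as $h\to0$, whenever $\delta_\infty=O(n^{-1/2})$.

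With $V_j$ and $\dot V_j$ evaluated at $\tilde\theta$, let $\Sigma=n^{-1}\sum_j\dot V_j\dot V_j^\top$ and
\begin{gather*}
(B_0)_{jk}=-H_{jk}(V_k/V_j)^{1/2}\,1\{j\ne k\},\qquad P_{jk}=-\frac{V_k\dot V_j^\top\Sigma^{-1}\dot V_k}{2nV_j},\\
L(\delta)=\xi+(B_0\eps)g_0+(\delta+P\kappa)g_1 .
\end{gather*}
Let $\cQ_n(\delta)$ be obtained from $Q\{L(\delta)\}$ by replacing the i.i.d.\ triples $(\xi_j,\eps_j,\kappa_j)$ with centred Gaussian elements of $\cH\times\mathbb R^2$ that have the same covariance.

\begin{theorem}\label{t2}
Suppose that Assumptions 1 and 3--6 hold. Then $T_n=Q\{L(\delta)\}+o_p(1)$ and
\[
\sup_x|\Pr(T_n\le x)-\Pr\{\cQ_n(\delta)\le x\}|\to0 .
\]
For large $n$, the variance $\varsigma_n^2$ of $\cQ_n(0)$ lies in $[c,C]$. If $\rho\to0$, then in distribution
\[
\varsigma_n^{-1}\{T_n-E\cQ_n(0)-\|g_1\|^2\,\delta^\top a\delta\}\longrightarrow N(0,1).
\]
\end{theorem}

The centring is $E\cQ_n(0)=D_F\tr(aB_0)+\|g_0\|^2\tr(aB_0B_0^\top)+O(1)$. It may diverge, and a bootstrap has to reproduce it with error $o_p(1)$.

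\section{Bootstrap approximation}
The residual bootstrap of HLT runs as follows.

1. Centre and scale $\hat\eta_1,\dots,\hat\eta_n$ so that their empirical law $\hat F$ has mean zero and variance one. Draw $\eps_1^*,\dots,\eps_n^*$ independently from $\hat F$.

2. Put $Y_j^*=\hat m(X_j)+V_j(\hat\theta)^{1/2}\eps_j^*$. Refit the mean and the variance, and compute the statistic $T_n^*$.

3. Reject $H_0$ if $T_n$ exceeds the $(1-\alpha)$-quantile of $T_n^*$ given the data.

\medskip\noindent
Let $\Pr^*$ denote probability given the data. Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

\begin{theorem}\label{t3}
Suppose that Assumptions 1 and 3--6 hold. Then
\[
\sup_x|{\Pr}^*(T_n^*\le x)-\Pr\{\cQ_n(0)\le x\}|=o_p(1).
\]
The rejection probability tends to $\alpha$ under $H_0$, and more generally whenever $\rho\|\delta\|^2\to0$. If $\rho\to0$, it equals $1-\Phi(z_\alpha-\|g_1\|^2\delta^\top a\delta/\varsigma_n)+o(1)$.
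\end{theorem}

The next theorem shows that the $o(1)$ in Assumption 5(a) cannot be weakened to $O(1)$. Put
\[
\Gamma(F)=\int f^2+2\int(f')^2-\tfrac12D_F,\qquad\varsigma^2=2E\langle\xi_1-\eps_1g_0,\ \xi_2-\eps_2g_0\rangle^2 .
\]

\begin{theorem}\label{t4}
Let the $X_j$ be i.i.d.\ $N(0,I_p)$ with $p\to\infty$, let $m(x)=\beta_0^\top x$ be fitted by least squares, and let Assumption 3 hold.

(1) If $p=o(n^{2/3})$, then for every variance family that satisfies Assumption 4, the rejection probability under $H_0$ tends to $\alpha$.

In (2) and (3), take the family $\sigma^2(x,\theta)=\theta\in[1/2,2]$.

(2) If $p^{3/2}/n\to c_0\in(0,\infty)$ and $\sigma\equiv1$, so that $H_0$ is true, then the rejection probability tends to
\[
1-\Phi\{z_\alpha-c_0\Gamma(F)/\varsigma\}.
\]

(3) Let $p=o(n^{2/3})$ and $\sigma^2(x)=1+p^{1/4}n^{-1/2}s(x_1)$, where $s$ is a fixed bounded function. With $\mathcal N\sim N(0,1)$, the rejection probability tends to
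\[
1-\Phi\Big(z_\alpha-\frac{\{E\,\mathcal Ns(\mathcal N)\}^2\int x^2f^2}{2\varsigma}\Big).
\]
\end{theorem}

For normal errors, $\Gamma(F)=0$. For the logistic law with variance one, whose scale is $b=\sqrt3/\pi$,
\[
\Gamma(F)=\frac1{6b}+\frac1{15b^3}-b\approx0.149 .
\]
The limiting level then exceeds $\alpha$ for every $c_0>0$, and it approaches one as $c_0$ grows.

By Theorem~\ref{t3} and Proposition~\ref{p1}, alternatives with $\delta_\infty=o(p^{1/4}n^{-1/2})$ are not detected in this design when $p=o(n^{2/3})$. Part (3) shows that alternatives of order $p^{1/4}n^{-1/2}$ can be detected. The dimension thus costs a factor $p^{1/4}$ in the detection rate.

\section{Discussion}
In the Gaussian design, the HLT test keeps its level with $o(n^{2/3})$ regressors, and this range cannot be enlarged for general smooth errors. No smoothing of the resampled residuals is needed, although the kernel $|y-y'|$ is not differentiable. We have not tried to minimize the smoothness and moments in Assumption 3. A diverging number of variance parameters or nonlinear mean parameters, kernel estimates of the mean, the bootstrap for nonlinear means, and fixed alternatives are not treated here.

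\section*{References}
{\small\setlength{\parindent}{0pt}
[1] Boucheron, S., O. Bousquet, G. Lugosi and P. Massart (2005). Moment inequalities for functions of independent random variables. Ann. Probab. 33, 514--560.

[2] Breusch, T. S. and A. R. Pagan (1979). A simple test for heteroscedasticity and random coefficient variation. Econometrica 47, 1287--1294.

[3] Carbery, A. and J. Wright (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. Math. Res. Lett. 8, 233--248.

[4] Chen, G. and R. A. Lockhart (2001). Weak convergence of the empirical process of residuals in linear models with many parameters. Ann. Statist. 29, 748--762.

[5] Davis, R. A., M. Matsui, T. Mikosch and P. Wan (2018). Applications of distance correlation to time series. Bernoulli 24, 3087--3116.

[6] Dette, H., N. Neumeyer and I. Van Keilegom (2007). A new test for the parametric form of the variance function in non-parametric regression. J. R. Stat. Soc. B 69, 903--917.

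[7] El Karoui, N. and E. Purdom (2018). Can we trust the bootstrap in high-dimensions? The case of linear models. J. Mach. Learn. Res. 19(5), 1--66.

[8] Hu, Y., H. Li and F. Tan (2022). Testing the parametric form of the conditional variance in regressions based on distance covariance. arXiv:2205.08676.

[9] Hu, Y., H. Li and X. Xia (2026). Model checking for regressions based on weighted residual processes with diverging number of predictors. arXiv:2604.14649.

[10] Koul, H. L. and W. Song (2010). Conditional variance model checking. J. Statist. Plann. Inference 140, 1056--1072.

[11] Lee, C. E. and X. Zhang (2026). Testing conditional mean independence. arXiv:2611.16227.

[12] Li, Z. and J. Yao (2019). Testing for heteroscedasticity in high-dimensional regressions. Econom. Stat. 9, 122--139.

[13] Lyons, R. (2013). Distance covariance in metric spaces. Ann. Probab. 41, 3284--3305.

[14] Mammen, E. (1996). Empirical process of residuals for high-dimensional linear models. Ann. Statist. 24, 307--335.

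[15] Mossel, E., R. O'Donnell and K. Oleszkiewicz (2010). Noise stability of functions with low influences: invariance and optimality. Ann. of Math. 171, 295--341.

[16] Pollard, D. (1991). Asymptotics for least absolute deviation regression estimators. Econometric Theory 7, 186--199.

[17] Sen, A. and B. Sen (2014). Testing independence and goodness-of-fit in linear models. Biometrika 101, 927--942.

[18] Sz\'ekely, G. J. and M. L. Rizzo (2014). Partial distance correlation with methods for dissimilarities. Ann. Statist. 42, 2382--2412.

[19] Sz\'ekely, G. J., M. L. Rizzo and N. K. Bakirov (2007). Measuring and testing dependence by correlation of distances. Ann. Statist. 35, 2769--2794.

[20] Tan, F., X. Guo and L. Zhu (2022). Weighted residual empirical processes, martingale transformations and model checking for regressions. arXiv:2201.12537.

[21] Wang, L. and X.-H. Zhou (2007). Assessing the adequacy of variance function in heteroscedastic regression models. Biometrics 63, 1218--1225.

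[22] White, H. (1980). A heteroskedasticity-consistent covariance matrix estimator and a direct test for heteroskedasticity. Econometrica 48, 817--838.

[23] Xu, K. and M. Cao (2021). Distance-covariance-based tests for heteroscedasticity in nonlinear regressions. Sci. China Math. 64, 2327--2356.

[24] Xu, K. and D. He (2021). Omnibus model checks of linear assumptions through distance covariance. Statist. Sinica 31, 1055--1079.

[25] Zhu, C., X. Zhang, S. Yao and X. Shao (2020). Distance-based and RKHS-based dependence metrics in high dimension. Ann. Statist. 48, 3366--3394.
\par}

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\noindent{\bf Proof of Proposition~\ref{p1}.}
On symmetric matrices with zero diagonal, $\mathcal U$ is the orthogonal projection onto those with zero row sums. It annihilates the matrices $(x_j+x_k)_{j\ne k}$, and its definition gives
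\[
\|M-\mathcal UM\|_F^2\le Cn^{-1}\sum_j\varrho_j^2,\qquad\max_{j,k}|(M-\mathcal UM)_{jk}|\le Cn^{-1}\max_j|\varrho_j|.
\]
Let $\mathsf k(x,x')=E\|x-X\|+E\|x'-X\|-\|x-x'\|-E\|X_1-X_2\|$, and let $\mathbf k$ be the matrix $(\mathsf k(X_j,X_k))$ with its diagonal set to zero. Then $-A=\mathcal U\mathbf k$.

For a fixed law, $|\mathsf k(x,x')|\le2E\|x'-X\|$. For $N(0,I_p)$, the function $\mathsf k(x,\cdot)$ is centred and $2$-Lipschitz, so $\mathsf k(x,X)$ is sub-Gaussian uniformly in $x$ and $p$. Use the law of large numbers in the first case, and Bernstein's inequality with a union bound in the second. In both cases $\max_j\sum_k\mathbf k_{jk}^2\le Cn$ with probability tending to one, and the same bound follows for $A$. The row sums of $\mathbf k$ have second moment $(n-1)E\mathsf k^2\le Cn$, so
\begin{equation}\label{Ak}
\|A+\mathbf k\|_F=O_p(\sqrt n).
\end{equation}
For a fixed law this gives $\|A\|_F^2/n^2\to E\mathsf k^2>0$, and Assumption 1 follows.

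In the Gaussian case we linearize the distances, as in Zhu et al.\ (2020). Write $\|X_j-X_k\|^2=2p(1+W)$. Then $EW^4\le Cp^{-2}$ and $|\sqrt{1+W}-1-W/2|\le W^2/2$. With $\mathbf X$ the design matrix, the properties of $\mathcal U$ give
\[
-A=(2p)^{-1/2}\{\mathbf X\mathbf X^\top-\operatorname{diag}(\|X_j\|^2)\}+\mathbf E,\qquad\|\mathbf E\|_F=O_p(n/\sqrt p+\sqrt n).
\]
By Chebyshev's inequality, $\sum_{j\ne k}(X_j^\top X_k)^2/(n^2p)\to1$. Hence $\|A\|_F/n\to2^{-1/2}$, which proves Assumption 1.

Now let $p=o(n)$. The singular values of $\mathbf X$ are $\sqrt n+O_p(\sqrt p)$. Also $\max_j\|X_j\|^2=O_p(p+\log n)$ and $\sum_j\|X_j\|^4=O_p(np^2)$. These facts give the claims for $\rho$, $a$ and $H_{jj}$. Finally, let $\mathbf X_{(j)}$ omit the $j$th row. The Sherman--Morrison formula gives $|H_{jk}|\le|X_j^\top(\mathbf X_{(j)}^\top\mathbf X_{(j)})^{-1}X_k|$. Given $\mathbf X_{(j)}$, the variable inside the modulus is centred normal, with variance $O_p\{(p+\log n)/n^2\}$ uniformly in $j\ne k$. A union bound completes the proof. \hfill$\Box$

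\subsection*{Perturbed errors}
Assumption 1 is in force from now on. It gives $\sum_k|a_{jk}|\le C$. We shall repeatedly use
\begin{equation}\label{stab}
|S(y)-S(y')|\le C\sum_j|y_j-y_j'|,\qquad|Q(x+x')-Q(x)|\le2\|ax\|\|x'\|+\|x'\|^2 .
\end{equation}

To treat the data and the bootstrap together, let the errors have a law $F_n$, possibly discrete, with mean zero, variance one and characteristic function $\varphi_n$. Accordingly, $\xi_j=e^{\ii t\eps_j}-\varphi_n(t)$. We assume
\begin{equation}\tag{R1}
E\big[(1+\eps_1^2)(1+\eps_2^2)1\{|\eps_1-\eps_2|\le n^{-1/2}\}\big]\le Cn^{-1/2}.
\end{equation}
This holds for $F_n=F$ under Assumption 2(a) or 3, because $\int(1+x^2)^2f^2<\infty$.

Divide the line into intervals of length $n^{-1/2}$. By (R1), their masses under $(1+x^2)F_n(dx)$ have sum of squares at most $Cn^{-1/2}$. Schur's test then shows that for $s,s'\in[1/2,2]$, $x\in\mathbb R$ and $T\ge\sqrt n$,
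\begin{equation}\label{ball}
E\big[(1+\eps_1^2)(1+\eps_2^2)e^{-T|s\eps_1-s'\eps_2+x|}\big]\le Cn^{-1/2}.
\end{equation}
Since $\int e^{\ii tx}\{\pi(t^2+T^2)\}^{-1}dt=e^{-T|x|}/T$, it follows that
\begin{equation}\label{L2}
\int_{-T}^T(|\varphi_n|^2+|\varphi_n'|^2)\,dt\le CT/\sqrt n\qquad(T\ge\sqrt n).
\end{equation}

We study vectors of the form
\[
e_j=s_j\eps_j+u_j+b_j,\qquad s_j=1+v_j,\qquad u=B\eps,
\]
where $B$, $v$ and $b$ are deterministic and, with $\chi=\max_{j,k}|B_{jk}|$,
\begin{equation}\tag{P}
B_{jj}=0,\qquad n\chi^2\to0,\qquad\max_j(|v_j|+|b_j|)\to0 .
\end{equation}
Put
\[
\zeta_j=e^{\ii ts_j\eps_j}-\varphi_n(s_jt),\qquad w_j=e^{\ii tu_j},\qquad y_j=\zeta_jw_je^{\ii tb_j},\qquad r_j=y_j-\xi_j .
\]
Thus $e^{\ii te_j}=y_j+\varphi_n(s_jt)w_je^{\ii tb_j}$. Given all errors except $\eps_j$, both $y_j$ and $r_j$ have mean zero.

\begin{lemma}\label{deg}
Under (R1) and (P), $Q(y)=Q(\xi)+o_p(1)$. Moreover, $E\|\sum_jc_jr_j\|^2\le o(1)\|c\|^2$ uniformly in $c\in\mathbb R^n$. In particular, $E\|ar\|^2\to0$.
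\end{lemma}

\begin{proof}
Choose $T$ with $T/\sqrt n\to\infty$ and $n\chi^2T/\sqrt n\to0$. Split the weight of $\cH$ as
\[
\frac1{\pi t^2}=\frac1{\pi(t^2+T^2)}+\mathsf w(t),\qquad\mathsf w(t)=\frac{T^2}{\pi t^2(t^2+T^2)} .
\]

Consider the first weight, and let $j\ne k$. The inner product of $y_j$ or $\xi_j$ with $y_k$ or $\xi_k$ is a signed sum of four terms $T^{-1}e^{-T|\cdot|}$. In some of them, $\eps_j$ or $\eps_k$ is replaced by an independent copy and averaged out. Condition on everything except the two errors whose coefficients are near $\pm1$. By (\ref{ball}), each term has expectation at most $C/(T\sqrt n)$. Since $\sum|a_{jk}|\le n$, these terms contribute $O(\sqrt n/T)$ to the first assertion and $O(\sqrt n/T)\|c\|^2$ to the second.

For the weight $\mathsf w$, define
\[
\gamma_j(t)=\sup\{|\varphi_n(st+xt)-\varphi_n(st)\varphi_n(xt)|:\ s\in\{1,s_j\},\ |x|\le3\chi\}.
\]
For $|t|\le T'$, the expression in the supremum is at most $C\chi|t|\{\mathsf M(st)+|\varphi_n(st)|\}$, where $\mathsf M$ is the Hardy--Littlewood maximal function of $\varphi_n'1_{[-2T',2T']}$. The $L^2$ maximal inequality and (\ref{L2}) give $\int_{-T'}^{T'}\gamma_j^2t^{-2}dt\le C\chi^2T'/\sqrt n$ for $T'\ge\sqrt n$. Summing over $T'=T,2T,4T,\dots$ and over $j$, we get
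\begin{equation}\label{gam}
\int\|\gamma(t)\|^2\mathsf w(t)\,dt\le Cn\chi^2T/\sqrt n\to0 .
\end{equation}

Take a product of at most four of the variables $y_j$, $\xi_j$ and their conjugates. Its expectation factorizes over $\eps_1,\dots,\eps_n$. An index $j$ that occurs once gives a factor of modulus at most $\gamma_j(t)$. An index that occurs twice gives at most $C\min(1,t^2)$, and an absent index gives at most one. Furthermore, $\|a\|_F=1$ implies
\[
\sum_j\Big(\sum_k|a_{jk}|\gamma_k\Big)^2\le\|\gamma\|^2,\qquad\sum_{j,k}|a_{jk}|\gamma_j\gamma_k\le\|\gamma\|^2 .
\]
Sorting pairs of index pairs by whether they share two, one or no indices, we obtain
\[
E\Big|\sum_{j,k}a_{jk}(y_j\bar y_k-\xi_j\bar\xi_k)\Big|^2\le C\Big\{\max_{j\ne k}E|y_j\bar y_k-\xi_j\bar\xi_k|^2+\min(1,t^2)\|\gamma\|^2+\|\gamma\|^4\Big\}.
\]
The maximum is at most $C\min(1,t^4)$. It tends to zero for each $t$, because $Eu_j^2\le n\chi^2$ and
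\begin{equation}\label{rj}
|r_j|\le C|t|\{|v_j|(1+|\eps_j|)+|u_j|+|b_j|\}.
\end{equation}
Take square roots and integrate against $\mathsf w$. Dominated convergence, the Cauchy--Schwarz inequality and (\ref{gam}) prove the first assertion. In the same way, $\max_jE\|r_j\|^2\to0$ and $|Er_j\bar r_k|\le4\gamma_j\gamma_k$ for $j\ne k$. Together with (\ref{gam}), these prove the second.
\end{proof}

The next lemma lets us insert estimated parameters. Its use of convexity follows Pollard (1991).

\begin{lemma}\label{unif}
Assume (R1) and (P). For $\tau$ of fixed dimension, let $e_j(\tau)=e_j+(c_j+c_j'e_j)^\top\tau$. Suppose that the deterministic numbers $\|c_j\|^2+\|c_j'\|^2$ have a bounded sum and a maximum that tends to zero. Let $\Pi_n$ be random quadratic polynomials whose nonconstant coefficients are $O_p(1)$. If $S\{e(\tau)\}-\Pi_n(\tau)=o_p(1)$ for each $\tau$, then this holds uniformly on bounded sets.
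\end{lemma}

\begin{proof}
We have $S\{e(\tau)\}=S^-(\tau)-S^+(\tau)$, where $S^\pm(\tau)=\sum a_{jk}^\pm|e_j(\tau)-e_k(\tau)|$ is convex. Let $T=\sqrt n$. The function $|x|+e^{-T|x|}/T$ has second derivative $Te^{-T|x|}$, so
\[
|x+z|+|x-z|-2|x|\le\frac2Te^{-T|x|}+z^2\int_{-1}^1Te^{-T|x+\vartheta z|}d\vartheta .
\]
Take $x=e_j-e_k$ and $x+z=e_j(\tau)-e_k(\tau)$. Apply (\ref{ball}) given all errors except $\eps_j$ and $\eps_k$. The right side has expectation at most $C(n^{-1}+\|c_j\|^2+\|c_j'\|^2+\|c_k\|^2+\|c_k'\|^2)$. Summing against $|a_{jk}|$ gives $S^\pm(\tau)+S^\pm(-\tau)-2S^\pm(0)=O_p(1)$ for each $\tau$.

Subtract from $S^\pm$ a supporting affine function at $0$. The remainder is convex, nonnegative and at most this second difference. It is therefore $O_p(1)$ at the vertices of any cube, and so it has Lipschitz constant $O_p(1)$ on bounded sets. Thus $S\{e(\tau)\}-\Pi_n(\tau)$ is an affine function plus a function with Lipschitz constant $O_p(1)$. Convergence at $0$ and at the unit vectors shows that the affine function has slope $O_p(1)$. A finite net now gives uniform convergence.
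\end{proof}

\noindent{\bf Proof of Theorem~\ref{t1}.}
(1) First let $F_n=F$ and $B=0$, and let $v,b$ satisfy (P) and $\|v\|+\|b\|\le C$. Since $\varphi,\varphi'\in L^2(\mathbb R)$, the map $(x,z)\mapsto\varphi\{(1+x)t\}e^{\ii tz}-\varphi(t)$ into $\cH$ is continuously differentiable near the origin. Its partial derivatives there are $g_1$ and $g_0$. Hence $(e^{\ii te_j}-\varphi)_j$ differs from $y+bg_0+vg_1$ by $o(1)$ in norm. We have $E\|a\xi\|^2=D_F$, and $[r,cg]=\langle\sum_j(ac)_jr_j,g\rangle$ for $c\in\mathbb R^n$ and $g\in\cH$. Lemma~\ref{deg} and (\ref{stab}) therefore give
\begin{equation}\label{B0}
S(e)=Q(\xi+bg_0+vg_1)+o_p(1).
\end{equation}

Now put $e_j=(1+\delta_j)\eps_j$ and $\hat\psi=(\hat\beta,\hat\theta)$. Then $\hat\eta_j$ is the scalar product of $(e_j,1)$ and $\Upsilon_j(\hat\psi)$. Expand $\Upsilon_j$ to second order, and let $\hat\tau$ list the coordinates of $\sqrt n(\hat\psi-\psi_0)$ and their pairwise products. By Assumption 2, $\hat\tau=O_p(1)$ and $\sum_j|\hat\eta_j-e_j(\hat\tau)|=o_p(1)$, with $e(\tau)$ as in Lemma~\ref{unif}. The coefficient vectors of the products have norm $O(n^{-1/2})$. For each fixed $\tau$, (\ref{B0}) applies to $e(\tau)$. Lemma~\ref{unif} lets us substitute $\hat\tau$, and (\ref{stab}) removes the terms of norm $o_p(1)$. This gives $T_n=Q(L)+o_p(1)$.

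(2) If $M$ has zero diagonal and depends only on the covariates, a variance calculation gives $\sum M_{jk}\langle L_j,L_k\rangle=O_p(\|M\|_F)$. Also $\mathsf k(x,x')=\langle\phi(x),\phi(x')\rangle$. Part (1) and (\ref{Ak}) thus give
\[
n\hat U_n=\Big\|n^{-1/2}\sum_j\phi(X_j)\otimes L_j\Big\|^2-n^{-1}\sum_j\|\phi(X_j)\|^2\|L_j\|^2+o_p(1).
\]
Here $\max_j\|L_j-\xi_j\|=o_p(1)$ and $E\|\phi(X)\|^2=E\|X_1-X_2\|$. Moreover, $\sqrt n\delta_j=\{1+o_p(1)\}s(X_j)/\{2V_j(\theta_0)\}$ uniformly in $j$. The law of large numbers yields (\ref{fixed}). \hfill$\Box$

\subsection*{The expansion with many regressors}
Assumption 3 is in force from now on. Put $K=n^{1/1000}$. We call $(F_n)$ \emph{regular with index} $\ell_n\in[0,Cn^{-1/3}]$ if each absolute moment of $F_n$ is bounded in $n$, (R1) holds, and
\begin{gather}
n\int_{|t|>K/2}|\varphi_n(t)|^2t^{-2}dt\to0,\tag{R2}\\
\big|\varphi_n(t)-\varphi(t)+\tfrac12\ell_n\{t\varphi'(t)+t^2\varphi(t)\}\big|\le|t|n^{-2/5}\qquad(|t|\le3K).\tag{R3}
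\end{gather}
The constant sequence $F$ is regular with index $0$.

By (R3), $|\varphi_n-\varphi|\le Cn^{-3/10}$ on $[-3K,3K]$. The third derivatives are bounded, so finite differences with step $n^{-1/10}$ give
\begin{equation}\label{decay}
|\varphi_n^{(k)}-\varphi^{(k)}|\le Cn^{-1/10},\qquad|\varphi_n^{(k)}(t)|\le C(1+|t|)^{-100}\qquad(|t|\le2K,\ k=0,1,2).
\end{equation}
We realize the errors as $\eps_j=F_n^{-1}(U_j)$ with i.i.d.\ uniform $U_j$, and put $\eps_j^\circ=F^{-1}(U_j)$. Then $\eps_j-\eps_j^\circ\to0$ in every $L^N$. Let $\xi^\circ$ and $\kappa^\circ$ be built from $\eps^\circ$ and $\varphi$.

We say that (P$'$) holds if (P) holds, the rows and columns of $B$ have squared norms at most $Ch$, and for some sequence $\lambda\ge h$,
\begin{equation}\tag{P$'$}
\|B\|_\op\le C,\quad\max_j|v_j|\le C\lambda,\quad\|b\|\to0,\quad n\lambda^2(\rho+h)\le C,\quad n\lambda^4\to0 .
\end{equation}
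Then $h\le Cn^{-1/3}$ and $\|B\|_F\le C\sqrt{nh}$. Put $\Omega=BB^\top$, $\omega_j=\Omega_{jj}$ and $g_2=-t^2\varphi(t)/2$.

For a random vector $x=x(\eps)\in\mathbb C^n$, let $x^{(l)}$ be obtained by replacing $\eps_l$ with an independent copy $\eps_l'$. Let $J(x)$ be the matrix with columns $x-x^{(l)}$, and let $\cJ_N(x)$ be the $L^N$ norm of $\|J(x)\|_\op$.

\begin{lemma}\label{ES}
For $N\ge2$, $c\in\mathbb R^n$ and such random vectors $x$ and $z$,
\begin{gather}
\|c^\top(x-Ex)\|_{L^N}\le C_N\|c\|\cJ_N(x),\label{lin}\\
\operatorname{sd}(x^*az)\le C\{\cJ_4(x)\cJ_4(z)+\cJ_4(x)\|aEz\|+\cJ_4(z)\|aEx\|\}.\label{bil}
\end{gather}
If (P$'$) holds, $x_j=x_j(\eps_j,u_j)$ and $D=\max_l|\eps_l-\eps_l'|$, then
\begin{equation}\label{Jb}
\|J(x)\|_\op\le\max_j|x_j-x_j^{(j)}|+CD\max_j|\partial_ux_j(\eps_j,u_j)|+ChD^2\max_j\sup_u|\partial_u^2x_j(\eps_j,u)| .
\end{equation}
\end{lemma}

\begin{proof}
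Theorem 2 of Boucheron et al.\ (2005) implies that any function $Z$ of independent variables satisfies
\[
\|Z-EZ\|_{L^N}\le C_N\Big\|\Big(\sum_l|Z-Z^{(l)}|^2\Big)^{1/2}\Big\|_{L^N}.
\]
This gives (\ref{lin}). Applied to the rows of $a$, it shows that $\|ax\|$ has $L^4$ norm at most $\|aEx\|+C\cJ_4(x)$.

Next, $x^*az-x^{(l)*}az^{(l)}=(x-x^{(l)})^*az+x^{(l)*}a(z-z^{(l)})$. Use the Efron--Stein inequality, and exchange $\eps_l$ with $\eps_l'$ in the second term. This gives $\operatorname{var}(x^*az)\le E\|J(x)^*az\|^2+E\|J(z)^*ax\|^2$, and (\ref{bil}) follows.

For (\ref{Jb}), expand the off-diagonal entries of $J(x)$ in $u$. The linear part is $B$ multiplied on each side by a diagonal matrix. The remainder is dominated entrywise by a multiple of $(B_{jl}^2)$, whose row and column sums are at most $Ch$.
\end{proof}

Write $Z\prec z_n$ if $\|Z\|_{L^N}=O(n^\epsilon z_n)$ for all $N$ and all $\epsilon>0$. Bounded moments give $D\prec1$, $\max_j|\eps_j|\prec1$ and $\max_j|u_j|\prec\sqrt h$.

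\begin{lemma}\label{core}
If $(F_n)$ is regular with index $\ell_n$ and (P$'$) holds, then
\[
S(e)=Q\{\xi^\circ+(B\eps^\circ)g_0+vg_1+\omega g_2\}+\Delta_n+\ell_n\Lambda_n+o_p(1),
\]
where
\begin{align*}
\Lambda_n&=\Big(2\int f^2-\tfrac12D_F\Big)\tr(aB)+\Big(\int f^2-2\int(f')^2\Big)\tr(a\Omega),\\
\Delta_n&=\sum_{j,k}a_{jk}\{B_{kj}\mathsf f_1(\mathbf x_{jk})+\Omega_{jk}\mathsf f_2(\mathbf x_{jk})\},\qquad\mathbf x_{jk}=(v_j,v_k,\omega_j,\omega_k,\Omega_{jk}),
\end{align*}
and $\mathsf f_1,\mathsf f_2$ are linear forms that depend only on $F$. In particular, $|\Lambda_n|\le C\sqrt{nh}$ and $|\Delta_n|\le C\lambda\sqrt{nh}$.
\end{lemma}

\begin{proof}
\emph{Step 1: decomposition.} Let $g_{0n},g_{1n},g_{2n}$ be defined like $g_0,g_1,g_2$ with $\varphi_n$ in place of $\varphi$, and set to zero for $|t|>K$. By (\ref{decay}), they converge to $g_0,g_1,g_2$ in $\cH$. Put
\[
\mu_j=\{\varphi_n(s_jt)w_j-\varphi_n(t)\}1\{|t|\le K\},\qquad\mu^0=E\mu+ug_{0n},\qquad\nu=\mu-\mu^0 .
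\]
By (R2), (\ref{decay}) and $\|b\|\to0$, the vector $(e^{\ii te_j}-\varphi_n)_j$ differs from $y+\mu$ by $o(1)$ in norm.

We have $Ew_j=1-t^2\omega_j/2+O(|t|^3\chi h+t^4h^2)$. Taylor's formula and (\ref{decay}) then give
\begin{equation}\label{Emu}
\|E\mu-vg_{1n}-\omega g_{2n}\|^2\le Cn(\lambda^4+\chi^2h^2)\to0 .
\end{equation}
Since $\rho(\|v\|^2+\|\omega\|^2)\le C$, the norms $\|av\|$, $\|a\omega\|$ and $\|aE\mu\|$ are bounded.

For $|t|\le K$, $\nu_j=\varphi_n(s_jt)(w_j-Ew_j)-\ii t\varphi_n(t)u_j$. This is centred, with $|\partial_u\nu_j|\le t^2(|v_j|+|u_j|)$ and $|\partial_u^2\nu_j|\le t^2$. By (\ref{Jb}), uniformly in $|t|\le K$,
\begin{equation}\label{Js}
\cJ_4(\nu)\prec t^2n^{-1/6},\qquad\cJ_4(y+\mu^0)\prec|t|K,\qquad\cJ_4\{(\eps_jr_j)_j\}\prec|t|K .
\end{equation}
Hence $E\|a\nu\|^2\to0$. Also $E\|au\|^2=\|aB\|_F^2\le C$, and $E\|ay\|^2\le C$ by Lemma~\ref{deg}. Thus (\ref{stab}) gives $S(e)=Q(y+\mu)+o_p(1)$. By Lemma~\ref{deg} again,
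\[
S(e)=Q(\xi+\mu^0)+Z_n+o_p(1),\qquad Z_n=2[r,E\mu]+2[r,ug_{0n}]+2[y+\mu^0,\nu]+Q(\nu).
\]

\emph{Step 2: the variance of $Z_n$ tends to zero.} For $[r,E\mu]$, use (\ref{Emu}) and Lemma~\ref{deg}. For the last two terms, apply (\ref{bil}) and (\ref{Js}) at each $t$ and integrate. Their standard deviations are $\prec K^3n^{-1/6}$.

For $[r,ug_{0n}]$, put $G=aB$. Then $\|G\|_F\le C$ and $\sum_jG_{jj}^2\le Ch$. At a fixed $t$,
\[
\sum_jr_j(au)_j=\sum_jG_{jj}\eps_jr_j+\sum_jx_j,\qquad x_j=r_j\sum_{k\ne j}G_{jk}\eps_k .
\]
By (\ref{lin}) and (\ref{Js}), the first sum has standard deviation $\prec|t|K\sqrt h$.

For the second sum, let $D_l$ subtract the expectation over $\eps_l$. The $D_l$ are commuting orthogonal projections, and $D_jx_j=x_j$. Hence $Ex_j\bar x_l=E(D_lx_j\overline{D_jx_l})$, and
\[
E\Big|\sum_jx_j\Big|^2\le\sum_jE|x_j|^2+\sum_{j\ne l}E|x_j-x_j^{(l)}|^2 .
\]
Let $\epsilon_n=\sqrt h+\max_j(|v_j|+|b_j|)$, and let $G_j$ be the $j$th row of $G$. By (\ref{rj}) and H\"older's inequality,
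\[
\|x_j\|_{L^2}\le C|t|\epsilon_n\|G_j\|,\qquad\|x_j-x_j^{(l)}\|_{L^2}\le C|t|(|B_{jl}|\|G_j\|+\epsilon_n|G_{jl}|).
\]
So the second sum has $L^2$ norm at most $C|t|\epsilon_n$. Since $\int_{-K}^K|\varphi_n|\le C$, integration against $|g_{0n}|/(\pi t^2)$ shows that $\operatorname{var}[r,ug_{0n}]\to0$.

\emph{Step 3: $EZ_n=\Delta_n+o(1)$.} We have $Z_n=2[y,\mu]+Q(\mu)-2[\xi,\mu^0]-Q(\mu^0)$. Therefore
\begin{equation}\label{EZ}
EZ_n=\sum_{j\ne k}a_{jk}\int_{-K}^K\Big[2\{Ey_j\bar\mu_k+tB_{kj}\varphi_n'\bar\varphi_n\}+\{\operatorname{cov}(\mu_j,\mu_k)-t^2\Omega_{jk}|\varphi_n|^2\}\Big]\frac{dt}{\pi t^2}.
\end{equation}
As $\|a\|_F=1$, we may discard any matrix of integrals whose Frobenius norm tends to zero. By (P$'$), this includes matrices with entries $O(\chi^2)$, $O(|b_jB_{kj}|)$, $o(\lambda)|B_{kj}|$ or $o(\lambda)|\Omega_{jk}|$.

By independence,
\[
Ey_j\bar\mu_k=e^{\ii tb_j}\,\overline{\varphi_n(s_kt)}\ E\{\zeta_je^{-\ii tB_{kj}\eps_j}\}\ Ee^{\ii t(u_j-u_k+B_{kj}\eps_j)} .
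\]
The two expectations on the right are, respectively,
\[
-tB_{kj}\varphi_n'(s_jt)+O(t^2\chi^2),\qquad1-\tfrac12t^2(\omega_j+\omega_k-2\Omega_{jk})+O(t^2\chi^2+|t|^3h^{3/2}).
\]

Next, $\operatorname{cov}(\mu_j,\mu_k)=\varphi_n(s_jt)\overline{\varphi_n(s_kt)}\,Ew_j\,\overline{Ew_k}\,(e^{\mathsf L_{jk}}-1)$, where
\[
\mathsf L_{jk}=\sum_l\log\frac{\varphi_n\{t(B_{jl}-B_{kl})\}}{\varphi_n(tB_{jl})\varphi_n(-tB_{kl})}
=t^2\Omega_{jk}+O\{|t|^3(|\Xi_{jk}|+|\Xi_{kj}|)+t^4\chi^2h\}
\]
and $\Xi_{jk}=\sum_lB_{jl}^2B_{kl}$. The logarithms exist because $K\chi\to0$. Since $\|\Xi\|_F\le\|B\|_\op n\chi^2\to0$, and in view of (\ref{decay}), the last remainder may be discarded. We may then replace $e^{\mathsf L_{jk}}-1$ by $t^2\Omega_{jk}\{1+t^2\Omega_{jk}/2+O(t^4h^2)\}$.

Now expand $\varphi_n(s_jt)$, $\varphi_n'(s_jt)$ and $Ew_j$ to first order in $v_j$ and $\omega_j$, and likewise for $k$. The terms of order zero cancel in (\ref{EZ}). The first-order terms are $B_{kj}$ or $\Omega_{jk}$ times a linear form in $\mathbf x_{jk}$. Their coefficients are fixed multiples of the integrals of $\varphi_n''\bar\varphi_n$, $|\varphi_n'|^2$, $t\varphi_n'\bar\varphi_n$ and $t^2|\varphi_n|^2$ over $[-K,K]$. By (\ref{decay}), these converge to the corresponding integrals for $\varphi$, and the limits define $\mathsf f_1$ and $\mathsf f_2$. Since $\mathbf x_{jk}=O(\lambda)$, passing to the limits costs $o(\lambda)(|B_{kj}|+|\Omega_{jk}|)$. The remaining terms are at most $CK^{10}(\lambda^2+h^{3/2})(|B_{kj}|+|\Omega_{jk}|)$, and $K^{10}(\lambda^2+h^{3/2})=o(\lambda)$. This proves the claim.

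\emph{Step 4: passage from $F_n$ to $F$.} By (\ref{Emu}), we may replace $Q(\xi+\mu^0)$ with $Q(\xi+ug_{0n}+vg_{1n}+\omega g_{2n})$. Compare this with the form in the statement. Its random terms are quadratic forms in independent centred variables with matrices $a$, $aB$ and $B^\top aB$, and linear forms with vectors $av$, $a\omega$, $B^\top av$ and $B^\top a\omega$. All of these have bounded Frobenius norm. Also $(\xi_j,\eps_j)-(\xi_j^\circ,\eps_j^\circ)\to0$ in $L^4$. Hence the centred parts of the two forms differ by $o_p(1)$. Their deterministic terms differ by $o(1)$, since $\rho(\|v\|^2+\|\omega\|^2)\le C$.

It remains to compare the means of the quadratic terms. Put $\Psi_n=|\varphi_n|^2$ and $\Psi=|\varphi|^2$. Using $E\eps_j\xi_j=-\ii\varphi_n'$ and integrating by parts, we find
\[
EQ(\xi+ug_{0n})=\tr(aB)\Big\{\int_{-K}^K\frac{1-\Psi_n}{\pi t^2}dt+\frac{2\{1-\Psi_n(K)\}}{\pi K}\Big\}+\tr(a\Omega)\int_{-K}^K\frac{\Psi_n}\pi\,dt .
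\]
With $\Psi$ in place of $\Psi_n$, the right side is $EQ\{\xi^\circ+(B\eps^\circ)g_0\}+o(1)$. By (R3), and because both laws have mean zero and variance one,
\[
\Psi_n-\Psi=-\ell_n(t\Psi'/2+t^2\Psi)+O\{\min(t^2,|t|n^{-2/5})\}\qquad(|t|\le K).
\]
The remainder changes the coefficients of the traces by $O(K^2n^{-2/5})$. This is negligible, as the traces are $O(n^{1/3})$. Finally,
\[
\int\Psi=-\int t\Psi'=2\pi\int f^2,\qquad\int t^2\Psi=2\pi\int(f')^2,\qquad\int\Psi'/t=-\pi D_F .
\]
So the two means differ by $\ell_n\Lambda_n+o(1)$.
\end{proof}

We now insert the estimated variance. Let (W) stand for Assumptions 1 and 3--6, with 5(a) weakened to $nh^2(\rho+h)\le C$. Under (W), take $\lambda=h+\delta_\infty+n^{-1/2}$. Let $\theta_n$ minimize $\sum_j\{ER_j^2-V_j(\theta)\}^2$ over $\Theta$, and put $e_j=R_j/V_j(\theta_n)^{1/2}$. This vector satisfies (P$'$), as the next proof shows, with
\begin{equation}\label{Bv}
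B_{jk}=-\frac{H_{jk}\sigma_k1\{j\ne k\}}{V_j(\theta_n)^{1/2}},\qquad s_j=\frac{(1-H_{jj})\sigma_j}{V_j(\theta_n)^{1/2}},\qquad b_j=\frac{\{(I-H)\mathbf m\}_j}{V_j(\theta_n)^{1/2}} .
\end{equation}

\begin{lemma}\label{stat}
Assume (W), and let the errors have a regular law with index $\ell_n$. Then $\theta_n=\tilde\theta+O(h+n^{-1})$, $\hat\theta=\theta_n+O_p(n^{-1/2})$, and
\[
T_n=Q\{\xi^\circ+(B\eps^\circ)g_0+(v+P\kappa^\circ)g_1+\omega g_2\}+\Delta_n+\ell_n\Lambda_n+o_p(1).
\]
\end{lemma}

\begin{proof}
Since $\sum_kH_{jk}^2=H_{jj}$, we have $n^{-1}\sum_j|ER_j^2-\sigma_j^2|=O(h+n^{-1})$. Let $c_j$ be bounded deterministic weights. Then $\sum_jc_j(R_j^2-\sigma_j^2\eps_j^2)$ is a quadratic polynomial in $\eps$. Its matrix has Frobenius norm $O(\sqrt{nh})$, and its linear part has norm $o(1)$. Hence
\begin{equation}\label{score}
n^{-1}\sum_jc_j(R_j^2-ER_j^2)=n^{-1}\sum_jc_j\sigma_j^2\kappa_j+o_p(n^{-1/2}).
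\end{equation}

The points $\tilde\theta$, $\theta_n$ and $\hat\theta$ minimize $n^{-1}\sum_j\{V_j(\theta)^2-2z_jV_j(\theta)\}$ for $z_j=\sigma_j^2$, $ER_j^2$ and $R_j^2$, respectively. Each of these criteria differs from the one with $z_j=V_j(\tilde\theta)$ by $o_p(1)$, together with its first two derivatives. The convergence is uniform on $\Theta$ because the third derivatives are $O_p(1)$. By Assumption 4, the last criterion has a well separated minimum at $\tilde\theta$, with Hessian $2\Sigma\ge2cI$. So $\theta_n-\tilde\theta$ and $\hat\theta-\tilde\theta$ tend to zero. The first-order conditions and (\ref{score}) then give $\theta_n-\tilde\theta=O(h+n^{-1})$ and
\begin{equation}\label{theta}
\hat\theta-\theta_n=\Sigma^{-1}n^{-1}\sum_kV_k(\tilde\theta)\dot V_k(\tilde\theta)\kappa_k^\circ+o_p(n^{-1/2}).
\end{equation}
In particular $v_j=\delta_j+O(h+n^{-1})$, and (P$'$) holds.

Expand $\hat\eta_j=e_j\{V_j(\theta_n)/V_j(\hat\theta)\}^{1/2}$ to second order about $\theta_n$. Let $\hat\tau$ list the coordinates of $\sqrt n(\hat\theta-\theta_n)$ and their products. Then $\sum_j|\hat\eta_j-e_j(\hat\tau)|=o_p(1)$, where $e_j(\tau)=(1+c_j'^\top\tau)e_j$ and $\|c_j'\|\le Cn^{-1/2}$.

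For fixed $\tau$, Lemma~\ref{core} applies to $e(\tau)$. Passing from $e$ to $e(\tau)$ changes $B$, $\Omega$ and $\omega$ by $O(\sqrt h)$ in Frobenius norm, and changes each $\mathbf x_{jk}$ by $O(n^{-1/2})$. So $\Delta_n$ and $\Lambda_n$ change by $o(1)$. The vector $v$ changes by $(c_j'^\top\tau)_j$ plus a vector of norm $o(1)$. Lemma~\ref{unif} now lets us substitute $\hat\tau$. By (\ref{theta}), $(c_j'^\top\hat\tau)_j-P\kappa^\circ$ has norm $o_p(1)$, and (\ref{stab}) finishes the proof.
\end{proof}

\begin{lemma}\label{gauss}
Let the errors have law $F$, and let $B,v$ satisfy (P$'$). Put $Q_n=Q\{\xi+(B\eps)g_0+(v+P\kappa)g_1+\omega'g_2\}$, where $\omega'$ is $0$ or $\omega$. Let $\cQ_n$ be its Gaussian version. Then $\operatorname{var}\cQ_n=\operatorname{var}Q_n+o(1)$ lies in $[c,C]$ for large $n$, and
\[
\sup_x|\Pr(Q_n\le x)-\Pr(\cQ_n\le x)|\to0,\qquad\sup_x\Pr(|\cQ_n-x|\le\epsilon)\le C\sqrt\epsilon .
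\]
If $\rho\to0$, then $\cQ_n$ is asymptotically normal after standardization.
\end{lemma}

\begin{proof}
Put $Z_j=(\xi_j,\eps_j,\kappa_j)$. Up to a constant, $Q_n$ is a finite sum of terms $\sum_{j,k}M_{jk}\mathsf b(Z_j,Z_k)$ and $\sum_jc_j\mathsf l(Z_j)$, where $\mathsf b$ and $\mathsf l$ are fixed bounded bilinear and linear forms. Here $M=\mathsf N^\top a\mathsf N'$, and $c=\mathsf N^\top av$ or $\mathsf N^\top a\omega'$, with $\mathsf N,\mathsf N'\in\{I,B,P\}$. The matrices $B$ and $P$ have bounded operator norms, and their columns have norms $o(1)$ uniformly. Together with Assumption 1, this gives
\[
\|M\|_F\le C,\quad\|M\|_\op\le C\rho,\quad\|c\|^2\le C\rho,\quad\sum_jM_{jj}^2\to0,\quad\max_j\Big\{c_j^2+\sum_k(M_{jk}^2+M_{kj}^2)\Big\}\to0 .
\]
The diagonal terms may therefore be replaced by their means, which agree in the two versions.

What remains is affine in each $Z_j$. We use Lindeberg's replacement method, as in Mossel, O'Donnell and Oleszkiewicz (2010). Let $I_j$ be the sum of the squared coefficients that involve $j$. At every stage, the coefficient of $Z_j$ is independent of $Z_j$ and has fourth moment at most $CI_j^2$. Replacing the $Z_j$ one at a time thus changes the expectation of a smooth test function by $O(\sum_jI_j^{3/2})=o(1)$.

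For the lower bound on the variance, let $\mathsf p$ be the orthonormal polynomial of degree three for $F$. It is orthogonal to $1$, $\eps$ and $\eps^2$, so for $j\ne k$,
\[
E\{Q_n\mathsf p(\eps_j)\mathsf p(\eps_k)\}=2a_{jk}\|E\,\mathsf p(\eps)e^{\ii t\eps}\|^2 .
\]
The last norm is positive by uniqueness of the Fourier transform. Bessel's inequality gives $\operatorname{var}Q_n\ge c$.

By Carbery and Wright (2001), a polynomial $Z$ of degree two in Gaussian variables satisfies $\Pr(|Z|\le\epsilon)\le C\{\epsilon/\|Z\|_{L^2}\}^{1/2}$, with $C$ independent of the number of variables. This gives the second bound in the statement, and turns the Lindeberg comparison into the first. Finally, the linear part of $\cQ_n$ has variance $O(\rho)$. Its centred quadratic part is a weighted sum of independent centred $\chi_1^2$ variables with weights $O(\rho)$. Lyapunov's theorem gives the last assertion.
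\end{proof}

\noindent{\bf Proof of Theorem~\ref{t2}.}
Apply Lemma~\ref{stat} with $F_n=F$ and $\ell_n=0$. Assumptions 5(a) and 6 give $\lambda\sqrt{nh}\to0$. Hence $\Delta_n\to0$ and $\|B-B_0\|_F\to0$, and by (\ref{stab}) we may replace $B$ with $B_0$.

The deterministic vector $z=(v-\delta)g_1+\omega g_2$ satisfies $\rho\|z\|^2\le C\rho n(h+n^{-1})^2\to0$. Thus $Q(z)\to0$. The variable $[L(\delta),z]$ has mean $O(\rho\|\delta\|\|z\|)=o(1)$ and standard deviation $O(\|az\|)=o(1)$. So $z$ may be dropped, and $T_n=Q\{L(\delta)\}+o_p(1)$. In the same way,
\begin{equation}\label{shift}
\cQ_n(\delta)=\cQ_n(0)+\|g_1\|^2\delta^\top a\delta+O_p(\|a\delta\|),\qquad\|a\delta\|^2\le\rho^2\|\delta\|^2\le C\rho .
\end{equation}
The remaining assertions follow from Lemma~\ref{gauss}. \hfill$\Box$

\subsection*{The bootstrap}
\begin{lemma}\label{boot}
Assume (W), with errors from $F$, and let $B$ be as in (\ref{Bv}). For every $\epsilon>0$ there are events of probability at least $1-\epsilon$, for large $n$, on which $\hat F$ is regular with index $\ell_n=\|B\|_F^2/n\le Ch$. The constants, and the rate in (R2), are uniform over these events.
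\end{lemma}

\begin{proof}
By Lemma~\ref{stat}, we may confine $\sqrt n(\hat\theta-\theta_n)$ to a fixed cube. Then $|\hat\eta_j-e_j|\le Cn^{-1/2}|e_j|$. Put $\bar s^2=n^{-1}\sum_j(s_j^2+\omega_j)=1+O(\lambda)$. Since $\|B\|_\op\le C$ and $\|b\|\to0$, the mean and variance of the $\hat\eta_j$ are $O_p(n^{-1/2})$ and $\bar s^2+O_p(n^{-1/2})$.

Let $\tilde\eta_j$ be the standardized residuals. With probability tending to one, $|\tilde\eta_j|\le C(1+|e_j|)$ for all $j$. Markov's inequality, with summable failure probabilities, then bounds all the moments of $\hat F$ simultaneously.

\emph{Condition (R1).} For any fixed $C_1$, put
\[
\mathcal C_n=n^{-3/2}\sum_{j,k}(1+e_j^2)(1+e_k^2)1\{|e_j-e_k|\le C_1n^{-1/2}(1+|e_j|+|e_k|)\}.
\]
For $j\ne k$, the variable $Z=1+|u_j|+|e_k-B_{kj}\eps_j|$ is independent of $\eps_j$. For large $n$, the event in the sum forces $|\eps_j|\le CZ$. Given the other errors, it also confines $\eps_j$ to an interval of length $CZ/\sqrt n$. As $f$ is bounded, the summand has expectation at most $CEZ^5/\sqrt n$. Hence $\mathcal C_n=O_p(1)$. For a suitable $C_1$, the left side of (R1) for $\hat F$ is at most $Cn^{-1/2}\mathcal C_n$.

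\emph{Condition (R2).} Put $e_j[\tau]=R_j/V_j(\theta_n+\tau/\sqrt n)^{1/2}$ and $W_n(\tau)=n^{-1/2}\sum_je^{\ii te_j[\tau]}1\{|t|>K/4\}$. Centring does not change the modulus of a characteristic function, and the scaling factor tends to one. It therefore suffices to show that $\|W_n(\tau)\|=o_p(1)$ uniformly on the cube.

For fixed $\tau$, the vector $e[\tau]$ satisfies (P). In the notation for that vector, $e^{\ii te_j[\tau]}=\xi_j+r_j+\varphi(s_jt)w_je^{\ii tb_j}$. The three parts contribute $O(K^{-1})$, $o(1)$ and $o(1)$ to $E\|W_n(\tau)\|^2$. This follows from independence, Lemma~\ref{deg} and the decay of $\varphi$, respectively.

Let $\mathcal I_j$ be the interval between $e_j[\tau]$ and $e_j[\tau']$. Its length is at most $Cn^{-1/2}\|\tau-\tau'\||e_j|$, and it lies within $Cn^{-1/2}|e_j|$ of $e_j$. Plancherel's theorem gives
\[
\|W_n(\tau)-W_n(\tau')\|^2\le\frac2n\sum_{j,k}|\mathcal I_j\cap\mathcal I_k|\le C\|\tau-\tau'\|\,\mathcal C_n .
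\]
So the convergence is uniform.

\emph{Condition (R3).} Put $x_j=(s_j\eps_j+u_j)/\bar s$. Then $n^{-1}\sum_j|\tilde\eta_j-x_j|=O_p(n^{-1/2})$. The characteristic function of $\hat F$ is therefore $n^{-1}\sum_je^{\ii tx_j}+|t|O_p(n^{-1/2})$, uniformly in $t$. By (\ref{lin}) and (\ref{Jb}),
\[
\frac1{nt}\sum_j(e^{\ii tx_j}-Ee^{\ii tx_j})\prec Kn^{-1/2}\qquad(0<|t|\le3K).
\]
The left side has Lipschitz constant $O_p(1)$ in $t$. A union bound on a grid of mesh $1/n$ shows that its supremum is $o_p(n^{-2/5})$.

Since $\lambda^2+h^{3/2}\le Cn^{-1/2}$, Taylor's formula gives
\[
Ee^{\ii tx_j}=\varphi(ts_j/\bar s)Ee^{\ii tu_j/\bar s}=\varphi(t)+(s_j/\bar s-1)t\varphi'(t)-\tfrac12\omega_jt^2\varphi(t)+O(|t|K^3n^{-1/2}).
\]
The $\omega_j$ have average $\ell_n$, and the $(s_j/\bar s)^2$ have average $1-\ell_n/\bar s^2$. So the $s_j/\bar s-1$ have average $-\ell_n/2+O(\lambda^2)$. Averaging over $j$ proves (R3).
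\end{proof}

\noindent{\bf Proof of Theorem~\ref{t3}.}
Take any sequence of samples from the events of Lemma~\ref{boot}, on which also $\hat\theta-\tilde\theta=O(h+n^{-1/2})$. Given the sample, the bootstrap model satisfies (W) with $\delta=0$, $b=0$ and $\hat\theta$ in place of $\tilde\theta$. Its error law is regular, so Lemma~\ref{stat} applies to $T_n^*$.

Here $|\ell_n\Lambda_n|\le C(nh^3)^{1/2}\to0$. The other terms reduce as in the proof of Theorem~\ref{t2}. Evaluating $B_0$ and $P$ at $\hat\theta$ rather than $\tilde\theta$ changes them by $o(1)$ in Frobenius norm. Hence $T_n^*$ equals a copy of $Q\{L(0)\}$ plus a term that tends to zero in conditional probability. Lemma~\ref{gauss} gives the first assertion, since $\epsilon$ is arbitrary.

The variable $\cQ_n(0)$ has a continuous distribution function. For every $\epsilon>0$, with probability tending to one, the critical value therefore lies between its $(1-\alpha-\epsilon)$- and $(1-\alpha+\epsilon)$-quantiles. The other assertions now follow from Theorem~\ref{t2}, (\ref{shift}) and Lemma~\ref{gauss}. \hfill$\Box$

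\medskip\noindent{\bf Proof of Theorem~\ref{t4}.}
For $p=O(n^{2/3})$, Proposition~\ref{p1} gives Assumptions 1 and 5(b), and
\[
nh^2(\rho+h)=O_p(p^{3/2}/n+p^3/n^2)+o_p(1).
\]
Assumption 5(c) is trivial. Part (1) follows from Theorem~\ref{t3}.

(2) Now (W) holds. If the true variance is $\theta$, then $\theta_n=\theta(1-p/n)$. For both the data and the bootstrap, (\ref{Bv}) therefore reads
\[
B=-\frac{H-\operatorname{diag}(H_{jj})}{\sqrt{1-p/n}},\qquad s_j=\frac{1-H_{jj}}{\sqrt{1-p/n}},\qquad b=0 .
\]
All entries of $P$ are equal, so $aP=0$. By Lemmas~\ref{stat} and~\ref{boot},
\[
T_n=Q_n+\Delta_n+o_p(1),\qquad T_n^*=Q_n'+\Delta_n+\ell_n\Lambda_n+o_p(1).
\]
Here $Q_n=Q\{\xi+(B\eps)g_0+vg_1+\omega g_2\}$. Given the data, $Q_n'$ has the law that $Q_n$ has given the covariates. The number $\Delta_n$ is the same in both expansions, because it depends only on $a$, $B$, $v$ and $F$.

By Proposition~\ref{p1} and $\|B+H\|_\op=o_p(1)$, each of $a$, $-aB$ and $B^\top aB$ is within $o_p(1)$ of $p^{-1/2}H$ in Frobenius norm. The linear terms of $Q_n$ have variance $O(\rho)$. Thus, with a remainder whose conditional variance tends to zero,
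\[
Q_n-EQ_n=p^{-1/2}\sum_{j\ne k}H_{jk}\langle\xi_j-\eps_jg_0,\ \xi_k-\eps_kg_0\rangle+o_p(1).
\]
The variance of this sum tends to $\varsigma^2$. By Lemma~\ref{gauss}, $\varsigma>0$ and $Q_n-EQ_n\to N(0,\varsigma^2)$.

Next, $\|B+H\|_F$ and $\|\Omega-H\|_F$ are $o_p(\sqrt p)$. Hence, in probability,
\[
\tr(aB)/\sqrt p\to-1,\qquad\tr(a\Omega)/\sqrt p\to1,\qquad n\ell_n/p\to1 .
\]
The formula for $\Lambda_n$ gives $\ell_n\Lambda_n\to-c_0\Gamma(F)$. The critical value is therefore $EQ_n+\Delta_n+\varsigma z_\alpha-c_0\Gamma(F)+o_p(1)$, which proves (2).

(3) Put $\epsilon_n=p^{1/4}n^{-1/2}$ and $\mathbf s=(s(X_{j1}))_j$. Up to a constant vector, $\delta=\epsilon_n\mathbf s/2+O(\epsilon_n^2)$ entrywise, and the remainder has norm $O(\sqrt{p/n})$. Assumption 6 holds, and $\varsigma_n\to\varsigma$ by the variance calculation in (2).

Let $X,X'$ be independent $N(0,I_p)$ vectors with first coordinates $\mathcal N,\mathcal N'$, and put $\tilde s=s-Es(\mathcal N)$. By (\ref{Ak}) and Chebyshev's inequality,
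\[
-\mathbf s^\top A\mathbf s=-n^2E\{\tilde s(\mathcal N)\tilde s(\mathcal N')\|X-X'\|\}+O_p(n^{3/2}).
\]
Let $W$ be the distance between the last $p-1$ coordinates of $X$ and $X'$. Then
\[
\|X-X'\|=W+\frac{(\mathcal N-\mathcal N')^2}{2W}+O\Big\{\frac{(\mathcal N-\mathcal N')^4}{W^3}\Big\}.
\]
So the expectation equals $-(2p)^{-1/2}[\{E\,\mathcal Ns(\mathcal N)\}^2+o(1)]$. Since $\|A\|_F/n\to2^{-1/2}$, we get $\delta^\top a\delta\to\{E\,\mathcal Ns(\mathcal N)\}^2/4$ in probability. Theorem~\ref{t3} and $\|g_1\|^2=2\int x^2f^2$ complete the proof. \hfill$\Box$

\end{document}
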